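# The Exact Region of Attraction of a Feedback Law that Decouples the Full and Reduced Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the global behavior of the kinematic feedback law on $\mathsf{SO}(n)$ by which Markdahl, Hoppe, Wang, and Hu decouple the reduced attitude from the full attitude. They proved almost global stability. We find the region of attraction itself, the limit of every trajectory, and the stable set of every manifold of equilibria. The results hold for every dimension $n\ge2$, projection rank $p$, and gain $k>0$, and they extend to any number of priority levels. The region of attraction is the set where a product of determinants, given by convergent series, is nonzero. For the original law with $p=1$, the closed loop is solved in elementary functions for all $n$. For $2\le p\le n-2$, the region of attraction is not semialgebraic, and all trajectories can be found by quadratures if and only if $p=2$ and $k=1$.

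*Keywords:* attitude control, reduced attitude, region of attraction, exact solutions, Riccati equation, special orthogonal group.

## 1. Introduction

No continuous, time-invariant feedback stabilizes an attitude globally [1]. A smooth design must therefore fail on some initial conditions, and the usual aim is to show that these form a null set [2]. Such a result does not tell whether a given maneuver succeeds or how long it takes. For that, the exceptional set has to be located.

Markdahl, Hoppe, Wang, and Hu [3] introduced a feedback law on $\mathsf{SO}(n)$ that gives priority to $p$ of the body axes. These axes evolve autonomously, along a great circle if $p=1$, while the others are aligned with a gain $k$. The main theorem of [3] states that the identity is almost globally asymptotically stable, with a locally exponential rate and a meager exceptional set. The region of attraction is identified, and the closed loop solved, for $n=3$.

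More is known when $p\in\{0,n-1,n\}$, because the closed loop is then the gradient flow of a linear function. Dynnikov and Veselov [4] integrate such flows and describe their cell decompositions. They are treated as control systems in [5, 6, 7] and, on $\mathsf{SO}(3)$, as observers in [8]. In these cases the region of attraction consists of the rotations that do not have $-1$ as an eigenvalue. Recent work on other attitude systems is computational: almost global stability is certified by sums of squares in [9], and solutions of Zubov's equation [10] on $\mathsf{SO}(n)$ are approximated by neural networks in [11]. We know of no earlier determination of the region of attraction of the law in [3] for $n\ge4$ and $1\le p\le n-2$.

This paper strengthens both the stability theorem and the exact solutions of [3]. Theorem 7 applies to a larger family of laws, with any number of priority levels and arbitrary positive gains. It gives the limit of each trajectory, the exact region of attraction, a partition of its complement into analytic manifolds of known dimension, and an exponential estimate on the whole region. The description is recursive in the levels. For the law of [3], Theorem 10 expresses it directly in the initial attitude and solves the geodesic case $p=1$ in all dimensions. Theorem 13 shows that the eigenvalue test is wrong in both directions when $2\le p\le n-2$, and that no finite system of polynomial conditions can replace it. It also decides for which $n$, $p$, and $k$ the closed loop is solvable by quadratures.

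Several of the tools are classical. We use the linear lift of a Riccati equation (see [12]) and Levinson's asymptotic integration [13, Ch. 3], which leads to a determinant of Jost or Evans type. We also use Miller's strata of the Stiefel manifold [14], the Schur complement map between orthogonal groups studied by Neretin [15], and differential Galois theory [16, 17]. The observation that brings them together is that the closed loop is a cascade of Riccati equations whose lifts preserve an indefinite quadratic form.

## 2. Preliminaries

Throughout, $n\ge2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto the range of a matrix $\Delta$ is $\pi(\Delta)$. The Stiefel manifold $\mathsf{St}(p,n)=\{H\in\mathbb R^{n\times p}\mid H^\top H=I\}$ has dimension $\binom p2+p(n-p)$. We write
$$\mathcal N=\{R\in\mathsf{SO}(n)\mid\det(I+R)=0\}.$$

Let $\Theta$ be a real analytic manifold, possibly a point. A matrix function $F(t,\theta)$ on $[0,\infty)\times\Theta$ *converges regularly* if every point of $\Theta$ has a complex coordinate neighborhood on which $F$ extends to a continuous function that is holomorphic in $\theta$ and satisfies
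$$\|F(t,\theta)-F(\infty,\theta)\|\le ce^{-\varepsilon t}$$
for some constants $c,\varepsilon>0$. The limit is then holomorphic, so it is determined by its values for real $\theta$. Regular convergence is preserved by sums, products, transposes, and analytic substitutions for $\theta$. It is preserved by inversion if $F(t,\theta)$ is invertible for all $t\in[0,\infty]$ and real $\theta$, because $[0,\infty]$ is compact and the neighborhood may be shrunk.

A function of $t$ is *Liouvillian*, or obtainable by quadratures, if it is built from rational functions by finitely many algebraic operations, integrations, and exponentiations. A trajectory is Liouvillian if its entries are. The substitution $s=e^{2t}$ preserves this class. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

## 3. Problem Description

Consider the fully actuated kinematics $\dot R=UR$, with state $R\in\mathsf{SO}(n)$ and skew-symmetric input $U$. Let $P$ be an orthogonal projection of rank $p$, let $Q=I-P$, and let $k>0$. The feedback of [3] yields the closed loop
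$$\dot R=P-RPR+kRQ(R^\top-R)Q.\tag{1}$$
The reduced attitude $RP$ obeys an equation of its own and drives the remaining part $RQ$.

The problem is to find $\lim_{t\to\infty}R(t)$ in terms of $R_0=R(0)$, and in particular the region of attraction
$$\mathcal R=\{R_0\in\mathsf{SO}(n)\mid R(t)\to I\}.$$
We also ask when $\mathcal R$ and $R(t)$ have closed forms.

## 4. Control Design

System (1) has two levels of priority. The following law has $m$ levels.

**Algorithm 1.** Let $[E_1\ \cdots\ E_m]$ be an orthogonal matrix with $E_j\in\mathsf{St}(p_j,n)$, $p_j\ge1$, and let $k_1,\dots,k_m>0$. Put
$$P_j=E_jE_j^\top,\qquad Q_j=P_j+\dots+P_m,\qquad q_j=p_{j+1}+\dots+p_m.$$
The feedback is $U=R\omega R^\top$, so that
$$\dot R=R\omega,\qquad\omega=\sum_{j=1}^mk_j\,(Q_jR^\top P_j-P_jRQ_j).\tag{2}$$

For $m=2$, $P_1=P$, and $(k_1,k_2)=(1,k)$, system (2) is (1). The cases $P\in\{0,I\}$ of (1) correspond to $m=1$. It is convenient to allow any $R\in\mathsf O(n)$ in (2).

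Write $H_j=RE_j$ and define
$$\Pi_j=RQ_jR^\top=I-\sum_{i<j}H_iH_i^\top,\qquad N_j=\sum_{i<j}k_iH_iE_i^\top,$$
$$\Omega_j=\Pi_jN_j^\top-N_j\Pi_j,\qquad G_j=k_jE_j^\top\Pi_j.$$
These matrices depend only on $H_1,\dots,H_{j-1}$, and $\Omega_j$ is skew-symmetric.

**Proposition 2.** *Along the solutions of (2),*
$$\dot H_j=\Omega_jH_j+G_j^\top-H_jG_jH_j,\qquad\dot\Pi_j=\Omega_j\Pi_j-\Pi_j\Omega_j.\tag{3}$$

*Proof.* Multiplying (2) by $E_j$ gives
$$\dot H_j=k_j\Pi_jE_j-N_jH_j-k_jH_jE_j^\top H_j.$$
This is the first equation, since $\Pi_jH_j=H_j$ and $N_j^\top H_j=0$. Next,
$$(I-Q_j)\omega Q_j=-\sum_{i<j}k_iP_iRQ_j,$$
and $\omega Q_j-Q_j\omega$ is this matrix plus its transpose. Hence
$$\dot\Pi_j=R(\omega Q_j-Q_j\omega)R^\top=-N_j\Pi_j-\Pi_jN_j^\top.$$
This is the second equation, since $\Pi_jN_j=0$. ∎

*Remark 3.* Each frame $(H_1,\dots,H_j)$ is thus decoupled from the levels below it. If $p_1=1$, then $\dot H_1=k_1(E_1-H_1E_1^\top H_1)$, so the first axis moves along a great circle as in [3].

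## 5. The Reduced Attitude

This section treats a single level. Fix $E\in\mathsf{St}(p,n)$ and $k>0$, and consider
$$\dot H=\Omega H+G^\top-HGH.\tag{4}$$
We assume that $\Omega(t,\theta)$ is skew-symmetric and that $\Omega$ and $G$ converge regularly to $0$ and $kE^\top$. The manifold $\mathsf{St}(p,n)$ is invariant, since $H^\top H-I$ satisfies a homogeneous linear equation.

The lift of (4) is the linear system
$$\dot\xi=\Lambda\xi,\qquad\Lambda=\begin{bmatrix}\Omega&G^\top\\G&0\end{bmatrix}=\Lambda_\infty+\tilde\Lambda,\qquad\Lambda_\infty=k\begin{bmatrix}0&E\\E^\top&0\end{bmatrix}.\tag{5}$$
If $\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ solves (5) and $Y$ is invertible, then $XY^{-1}$ solves (4). Conversely, if $H$ solves (4) and
$$\dot Y=GHY,\qquad Y(0)=I,\tag{6}$$
then $\left[\begin{smallmatrix}HY\\Y\end{smallmatrix}\right]$ solves (5).

The symmetric matrix $\Lambda_\infty$ has its eigenvalues in $\{k,0,-k\}$. The eigenspace of $k$ is the range of $\Psi_0=\left[\begin{smallmatrix}E\\I\end{smallmatrix}\right]$. Thus $T(t)=e^{(\Lambda_\infty-kI)t}$ satisfies
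$$\|T(t)\|\le1,\qquad\|T(t)-\pi(\Psi_0)\|\le e^{-kt}\qquad(t\ge0).$$
Define
$$\Psi=\begin{bmatrix}K\\L\end{bmatrix}=\sum_{l=0}^\infty\Psi_l,\qquad\Psi_{l+1}(t)=\int_t^\infty T(\tau-t)\tilde\Lambda(\tau)^\top\Psi_l(\tau)\,d\tau,\tag{7}$$
where $K$ is $n\times p$ and $L$ is $p\times p$.

**Proposition 4.** *The series (7) converges, and $\Psi$ converges regularly to $\Psi_0$. Moreover:*

*(i) $e^{-kt}\Psi^\top\xi$ is constant for every solution $\xi$ of (5), and $e^{-kt}\left[\begin{smallmatrix}-K\\L\end{smallmatrix}\right]$ is such a solution;*

*(ii) $L$ is invertible, $\Gamma=KL^{-1}$ belongs to $\mathsf{St}(p,n)$, and $-\Gamma$ is a solution of (4) that tends to $-E$.*

*Proof.* Put $\beta(t)=\int_t^\infty\|\tilde\Lambda\|\,d\tau$. Induction gives
$$\|\Psi_l(t)\|\le\sqrt2\,\beta(t)^l/l!,\tag{8}$$
also for complex $\theta$. Since $\beta$ decays exponentially, locally uniformly in $\theta$, the convergence claims follow.

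Summing (7) and differentiating gives $\dot\Psi=(kI-\Lambda^\top)\Psi$. This proves the first part of (i). The second part follows from $J\Lambda^\top J=-\Lambda$, where $J=\operatorname{diag}(-I_n,I_p)$.

By (i), $e^{-2kt}(L^\top L-K^\top K)$ is constant. It tends to zero, so $K^\top K=L^\top L$. The matrix $\Psi$ has rank $p$ for large $t$, and hence for all $t$, as it solves a linear equation. Therefore $L$ is invertible and $\Gamma^\top\Gamma=I$. The rest of (ii) follows from (i) and $\Psi\to\Psi_0$. ∎

For a solution $H$ of (4) in $\mathsf{St}(p,n)$, put
$$\Delta=\tfrac12\big(L(0)^\top+K(0)^\top H(0)\big)=\tfrac12L(0)^\top\big(I+\Gamma(0)^\top H(0)\big).\tag{9}$$
This matrix is an affine function of $H(0)$, and it determines the limit of $H$.

**Proposition 5.** *With $Y$ given by (6),*
$$\ker\Delta=\ker\big(H(0)+\Gamma(0)\big),\qquad e^{-kt}Y(t)\to\Delta,\qquad H(t)\to E\,\big(2\pi(\Delta)-I\big).$$
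*If $H(0)$ is analytic in $\theta$ and $\Delta$ has constant rank, then $H$ converges regularly.*

*Proof.* For $H,\Gamma\in\mathsf{St}(p,n)$ and $v\in\mathbb R^p$,
$$I+\Gamma^\top H=\Gamma^\top(H+\Gamma),\qquad\|(H+\Gamma)v\|^2=2v^\top(I+\Gamma^\top H)v.$$
This proves the claim about the kernel. For the rest we may assume the hypotheses of the last sentence of the proposition, since they hold when $\Theta$ is a point.

The matrix $\zeta=e^{-kt}\left[\begin{smallmatrix}HY\\Y\end{smallmatrix}\right]$ satisfies
$$\zeta(t)=T(t)\zeta(0)+\int_0^tT(t-\tau)\tilde\Lambda(\tau)\zeta(\tau)\,d\tau.$$
This linear equation extends $\zeta$ holomorphically in $\theta$, and Grönwall's inequality gives $\|\zeta(t)\|\le e^{\beta(0)}\|\zeta(0)\|$. The estimates on $T$ and $\tilde\Lambda$ now show that $\zeta$ converges regularly to
$$\pi(\Psi_0)\Big(\zeta(0)+\int_0^\infty\tilde\Lambda\zeta\,d\tau\Big).$$
Write this limit as $\Psi_0Y_\infty$. By Proposition 4(i), $\Psi^\top\zeta$ is constant. Its value is $2\Delta$ at $t=0$ and $2Y_\infty$ at $t=\infty$. Hence $Y_\infty=\Delta$.

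Choose, locally and analytically in $\theta$, an invertible matrix $[V_1\ V_2]$ such that the columns of $V_2$ span $\ker\Delta$. Since $H(0)V_2=-\Gamma(0)V_2$, uniqueness for (5) gives
$$\begin{bmatrix}HY\\Y\end{bmatrix}V_2=e^{-kt}\begin{bmatrix}-K\\L\end{bmatrix}L(0)^{-1}V_2.$$
The matrix $\hat Y=[e^{-kt}YV_1\ \ e^{kt}YV_2]$ is invertible for finite $t$, and we have the regular limits
$$\hat Y\to[\Delta V_1\ \ L(0)^{-1}V_2],\qquad H\hat Y\to E\,[\Delta V_1\ \ {-L(0)^{-1}V_2}].$$
The columns of $\Delta V_1$ are a basis of the range of $\Delta$. Furthermore,
$$(L(0)^{-1}V_2)^\top\Delta=\tfrac12\big((H(0)+\Gamma(0))V_2\big)^\top H(0)=0,$$
so the columns of $L(0)^{-1}V_2$ are a basis of the orthogonal complement. The limit of $\hat Y$ is therefore invertible, and $H=(H\hat Y)\hat Y^{-1}$ converges regularly to $E(2\pi(\Delta)-I)$. ∎

## 6. The Full Attitude

The results of Section 5 are now applied to one level at a time. Let $\Gamma_j$ and $\Delta_j$ denote the matrices $\Gamma(0)$ and $\Delta$ for the data
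$$(E,k,\Omega,G,H)=(E_j,k_j,\Omega_j,G_j,H_j).$$
Proposition 6 shows that they are well defined. The frame $\Gamma_j$ depends only on $R_0E_1,\dots,R_0E_{j-1}$. At the first level $\tilde\Lambda=0$, so
$$\Gamma_1=E_1,\qquad\Delta_1=\tfrac12(I+E_1^\top R_0E_1).\tag{10}$$

### 6.1. Point-Wise Convergence

Let $\mathcal V_j$ be the Stiefel manifold of initial frames $(H_1(0),\dots,H_j(0))$. Thus $\mathcal V_0$ is a point and $\mathcal V_m\simeq\mathsf O(n)$.

**Proposition 6.** *The matrices $\Delta_1,\dots,\Delta_j$ are defined on all of $\mathcal V_j$. For integers $0\le a_i\le p_i$, the set*
$$\mathcal W_{a_1,\dots,a_j}=\{\dim\ker\Delta_i=a_i\text{ for all }i\le j\}\subset\mathcal V_j$$
*is a nonempty embedded analytic submanifold of codimension $\sum_{i\le j}\big[\binom{a_i}2+a_iq_i\big]$. On this set, for $i\le j$, the matrix $\Delta_i$ is analytic and $H_i$ converges regularly to $E_i(2\pi(\Delta_i)-I)$.*

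*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $\Theta=\mathcal W_{a_1,\dots,a_{j-1}}$. These sets partition $\mathcal V_{j-1}$.

On $\Theta$, each $H_i$ with $i<j$ converges regularly to $E_i$ times an orthogonal matrix. Hence $\Pi_j\to Q_j$, and $N_j\Pi_j\to0$ because $E_i^\top Q_j=0$. It follows that $\Omega_j\to0$ and $G_j\to k_jE_j^\top$ regularly. Proposition 4 applies, so $\Gamma_j$ is analytic on $\Theta$. Likewise, $\Delta_j$ is analytic on the preimage $\hat\Theta$ of $\Theta$ in $\mathcal V_j$. Since $\mathcal V_j\to\mathcal V_{j-1}$ is a submersion, $\hat\Theta$ is an embedded analytic submanifold with the same codimension as $\Theta$.

We claim that the columns of $\Gamma_j$ lie in the range of $\Pi_j(0)$. Let $\dot v=\Omega_jv$ with $\Pi_j(0)v(0)=0$. By (3), $\Pi_jv$ solves the same linear equation, so it vanishes identically. Then $G_jv=0$, and $\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$ is a solution of (5) with constant norm. By Proposition 4(i), $e^{-k_jt}K^\top v$ is constant, and therefore zero. Thus $\Gamma_j^\top v(0)=0$, as claimed.

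Locally on $\Theta$, the Gram–Schmidt process extends $\Gamma_j$ to an analytic orthonormal basis $F(\theta)$ of the range of $\Pi_j(0)$. The map $(\theta,H)\mapsto(\theta,F(\theta)H)$ identifies $\hat\Theta$, locally over $\Theta$, with $\Theta\times\mathsf{St}(p_j,p_j+q_j)$. In these coordinates, Proposition 5 gives
$$\ker\Delta_j=\ker\big(H+\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]\big).$$
By Lemma 14 in Appendix A, $\mathcal W_{a_1,\dots,a_j}$ is a nonempty embedded analytic submanifold of $\hat\Theta$ of codimension $\binom{a_j}2+a_jq_j$. On it, $\Delta_j$ has constant rank. Proposition 5, with this submanifold as parameter space, completes the induction. ∎

### 6.2. Global Stability Analysis

Define
$$\delta(R_0)=\prod_{j=1}^m\det\Delta_j,\qquad\ell(R)=\frac12\sum_{j=1}^mk_j\|(R-I)P_j\|_F^2.$$
Let $\kappa=\min\{k_1,\dots,k_{m-1},2k_m\}$, where $2k_m$ is omitted if $p_m=1$.

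For $a=(a_1,\dots,a_m)$ with $0\le a_j\le p_j$, let $\mathcal M_a$ consist of the matrices $\sum_jE_j\Sigma_jE_j^\top$ in which each $\Sigma_j$ is symmetric and orthogonal and has the eigenvalue $-1$ with multiplicity $a_j$. These matrices are equilibria of (2).

**Theorem 7.** *The closed loop generated by Algorithm 1 on $\mathsf{SO}(n)$ has the following properties.*

*(i) Every trajectory converges exponentially, and*
$$\lim_{t\to\infty}R(t)=\sum_{j=1}^mE_j\big(2\pi(\Delta_j)-I\big)E_j^\top.$$

*(ii) The region of attraction of the identity is*
$$\mathcal R=\{R_0\mid\delta(R_0)\ne0\}=\{R_0\mid\operatorname{rank}(R_0E_j+\Gamma_j)=p_j\text{ for all }j\}.$$

*(iii) If $\sum_ja_j$ is even, the set of initial conditions attracted to $\mathcal M_a$ is $\mathcal W_a$. It is an embedded analytic submanifold of codimension*
$$\sum_{j=1}^m\Big[\binom{a_j}2+a_jq_j\Big].$$
*The complement of $\mathcal R$ is closed and is a finite union of such submanifolds, the least codimension being one.*

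*(iv) The function $\delta$ is continuous on $\mathsf{SO}(n)$ and analytic on $\mathcal R$, and*
$$\delta(R_0)=\exp\Big(-\int_0^\infty\ell(R(t))\,dt\Big).\tag{11}$$

*(v) There are $c_1,c_2>0$, depending only on the ranks and gains, such that*
$$\|R(t)-I\|_F\le c_1\,\delta(R_0)^{-c_2}\,\|R_0-I\|_F\,e^{-\kappa t}\tag{12}$$
*for all $R_0\in\mathcal R$ and $t\ge0$. The rate $\kappa$ cannot be increased.*

*Proof.* Part (i) is Proposition 6 with $j=m$. The limit equals $I$ exactly when every $\Delta_j$ is invertible. Together with Proposition 5, this gives (ii).

By (i), a trajectory tends to $\mathcal M_a$ exactly when it starts in $\mathcal W_a$. The determinant is conserved, so $\mathcal W_a$ lies in $\mathsf{SO}(n)$ if $\sum_ja_j$ is even and is disjoint from it otherwise. Proposition 6 gives the codimension, and shows that $\mathcal R=\mathcal W_0$ is open. If $a\ne0$ has an even sum, then either $a_j\ge1$ for some $j<m$ or $a_m\ge2$, so the codimension is positive. Codimension one is attained by $a=(0,\dots,0,2)$ if $p_m\ge2$, and by $a=(0,\dots,0,1,1)$ if $p_m=1$. This proves (iii).

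For (iv), note that
$$p_jk_j-\operatorname{tr}G_jH_j=k_j\operatorname{tr}(I-E_j^\top H_j)=\tfrac12k_j\|H_j-E_j\|_F^2.$$
Liouville's formula for (6) and Proposition 5 give
$$\det\Delta_j=\lim_{t\to\infty}\exp\Big(-\frac{k_j}2\int_0^t\|H_j-E_j\|_F^2\,d\tau\Big),$$
and (11) follows. Thus $\delta$ is an infimum of positive continuous functions, so it is nonnegative and upper semicontinuous. It is therefore continuous wherever it vanishes. On $\mathcal R$ it is analytic by Proposition 6.

For (v), write $R=e^\Xi$ near $I$, with $\Xi$ skew-symmetric. Then
$$\dot\Xi=-\mathcal L\Xi+O(\|\Xi\|_F^2),\qquad\mathcal L\Xi=\sum_jk_j(Q_j\Xi P_j+P_j\Xi Q_j).$$
The operator $\mathcal L$ multiplies the diagonal block $(j,j)$ by $2k_j$ and the off-diagonal block $(i,j)$ by $k_{\min(i,j)}$. It is self-adjoint with least eigenvalue $\kappa$. Hence $r=\|\Xi\|_F$ satisfies $\dot r\le-\kappa r+cr^2$ near zero, which gives $r(t)\le2r(0)e^{-\kappa t}$ for small $r(0)$. Consequently there are $\rho,c_0>0$ such that
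$$\|R(t)-I\|_F\le c_0\|R_0-I\|_Fe^{-\kappa t}\qquad\text{whenever }\|R_0-I\|_F\le\rho.$$
Since $\delta\le1$, this proves (12) on that ball.

For any other $R_0\in\mathcal R$, let $t_0$ be the first time the trajectory reaches the ball. By (11),
$$\tfrac12\rho^2t_0\min_jk_j\le-\log\delta(R_0).$$
Moreover, $\|R(t)-I\|_F\le\max\{2\sqrt n,c_0\rho\}\,e^{-\kappa(t-t_0)}$ for all $t\ge0$. As $\|R_0-I\|_F>\rho$, this gives (12) with $c_2=2\kappa/(\rho^2\min_jk_j)$.

If (12) held with a rate $\kappa'>\kappa$, letting $R_0\to I$ would give $\|e^{-\mathcal Lt}\|\le c_1e^{-\kappa't}$ for all $t\ge0$, which is false. ∎

*Remark 8.* Parts (iii) and (v) contain the main theorem of [3], which is not used in the proof. By (11), $V=1-\delta$ solves Zubov's equation $\dot V=-\ell\,(1-V)$ [10]. Also, $-\log\delta(R_0)$ is the exact integrated squared error of the maneuver, weighted by the gains.

## 7. Exact Solutions on $\mathsf{SO}(n)$

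We return to system (1). For $1\le p\le n-1$, put $q=n-p$ and choose coordinates in which
$$P=\begin{bmatrix}I_p&0\\0&0\end{bmatrix},\qquad R=\begin{bmatrix}A&B\\C&D\end{bmatrix}.$$
A subscript $0$ denotes an initial value, and $s=e^{2t}$.

### 7.1. The Region of Attraction and the Geodesic Case

When $\det(I+A_0)\ne0$, define
$$Z=(I-A_0)(I+A_0)^{-1},\qquad W=C_0(I+A_0)^{-1}.$$
The relation $A_0^\top A_0+C_0^\top C_0=I$ becomes
$$Z+Z^\top=2W^\top W.\tag{13}$$
In particular, $\|(sI+Z)^{-1}\|\le1/s$. Put
$$M=I-2W(sI+Z)^{-1}W^\top,\qquad O(t)=\begin{bmatrix}(sI-Z)(sI+Z)^{-1}&-2e^t(sI+Z)^{-1}W^\top\\2e^tW(sI+Z)^{-1}&M\end{bmatrix}.$$

**Proposition 9.** *If $\det(I+A_0)\ne0$, then $R=O\operatorname{diag}(I,S)$, where $S=D-C(I+A)^{-1}B\in\mathsf{SO}(q)$ satisfies*
$$\dot S=k(M^\top-SMS),\qquad\det(I+R)=\det(I+A)\det(I+S).\tag{14}$$
*Every triple $(Z,W,S_0)$ with (13) and $S_0\in\mathsf{SO}(q)$ arises from some $R_0\in\mathsf{SO}(n)$.*

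*Proof.* By (13), the matrix
$$\Xi=\begin{bmatrix}e^{-2t}(Z-W^\top W)&e^{-t}W^\top\\-e^{-t}W&0\end{bmatrix}$$
is skew-symmetric. Block inversion shows that $O=2(I+\Xi)^{-1}-I$, so $O\in\mathsf{SO}(n)$. From $\dot\Xi=-P\Xi-\Xi P$ we obtain $\dot O=P-OPO$; this is the Cayley linearization of [4, Lemma 2.1].

Both $OP$ and $RP$ solve $\dot H=P-H^2$, and they agree at $t=0$. Hence $O^\top R=\operatorname{diag}(I,S)$ for some $S\in\mathsf{SO}(q)$. This gives
$$D=MS,\qquad B=-2e^t(sI+Z)^{-1}W^\top S,\qquad C(I+A)^{-1}=e^{-t}W,$$
and therefore $S=D-C(I+A)^{-1}B$. The determinant identity is Schur's formula.

Since $\dot O\operatorname{diag}(I,S)=P-RPR$, equation (1) reduces to $\dot S=kS(D^\top-D)=k(M^\top-SMS)$. For the last claim, take $R_0=O(0)\operatorname{diag}(I,S_0)$. ∎

The equation for $S$ has the form (4) with $E=I_q$, $\Omega=0$, and $G=kM$. In the rest of this section, $\Gamma=KL^{-1}$ refers to these data. It lies in $\mathsf{SO}(q)$, since it is orthogonal and tends to $I$. The terms of (7) are now iterated integrals of explicit functions of $Z$, $W$, and time. The bound (8) holds with $\beta(0)\le k\|W\|^2$.

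**Theorem 10.** *For $1\le p\le n-1$ and $k>0$, the region of attraction of (1) is*
$$\mathcal R=\big\{R_0\ \big|\ \det(I+A_0)\ne0,\ \ \det\big(S_0+\Gamma(0)\big)\ne0\big\}.\tag{15}$$
*Suppose that $p=1$, so that $A_0$ and $Z$ are scalars. If $A_0>-1$, write $W=\|W\|u$ with a unit vector $u$. Then $R=O\operatorname{diag}(I,S)$, where*
$$S=\big(\sinh\Phi+\cosh(\Phi)S_0\big)\big(\cosh\Phi+\sinh(\Phi)S_0\big)^{-1},\qquad\Phi=ktI+k\log\Big(\frac{1+Ze^{-2t}}{1+Z}\Big)uu^\top.\tag{16}$$
*If $A_0=-1$, then $R=\operatorname{diag}(-1,S)$, with $S$ given by the same formula for $\Phi=ktI$ and $S_0=D_0$. In both cases,*
$$\delta(R_0)=\Big(\frac{1+A_0}2\Big)^k\det\frac{I+R_0}2.\tag{17}$$

*Proof.* If $\det(I+A_0)=0$, then $R_0\notin\mathcal R$ by (10) and Theorem 7. Otherwise $O\to I$, so $R\to I$ exactly when $S\to I$. Proposition 5 gives (15).

Let $p=1$ and $A_0>-1$. Then $Z=\|W\|^2$ and $M=I-2Z(s+Z)^{-1}uu^\top$. These matrices are symmetric and commute with each other, and $\dot\Phi=kM$. The matrices
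$$X=\sinh\Phi+\cosh(\Phi)S_0,\qquad Y=\cosh\Phi+\sinh(\Phi)S_0$$
therefore solve the lift (5) with initial values $S_0$ and $I$. This proves (16).

We have $\dot Y=kMSY=kDY$, which is also equation (6) for the second level of (2). By Proposition 5,
$$\det\Delta_2=\lim_{t\to\infty}\det(e^{-kt}Y)=(1+Z)^{-k}\det\frac{I+S_0}2.$$
Since $(1+Z)^{-1}=(1+A_0)/2=\Delta_1$, formula (17) follows from (14).

If $A_0=-1$, then $R_0=\operatorname{diag}(-1,D_0)$. System (1) preserves this form and reduces to $\dot D=k(I-D^2)$, which is solved as above with $M=I$. Both sides of (17) vanish. ∎

### 7.2. Solvability by Quadratures

For $p\ge2$, the matrices $M$ need not be symmetric. One case can nevertheless be integrated.

**Proposition 11.** *If $p=2$, $n\ge3$, and $k=1$, then every trajectory of (1) is Liouvillian.*

*Proof.* For $k=1$, the block equations are
$$\dot A=I-A^2,\quad\dot C=-CA,\quad\dot B=-AB+B(D^\top-D),\quad\dot D=-CB+D(D^\top-D).$$
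As in [3], the first two are solved by
$$A=\big(\sinh(t)I+\cosh(t)A_0\big)\big(\cosh(t)I+\sinh(t)A_0\big)^{-1},\qquad C=C_0\big(\cosh(t)I+\sinh(t)A_0\big)^{-1}.$$
Let $\dot Y=DY$ with $Y(0)=I$, and put $\eta=(B+C^\top)Y$. Orthogonality gives $BD^\top=-AC^\top$, $C^\top D=-A^\top B$, and $DD^\top=I-CC^\top$. Therefore
$$\tfrac d{dt}(BY)=-A\eta,\qquad\tfrac d{dt}(C^\top Y)=-A^\top\eta,\qquad\ddot Y=Y-C\eta.\tag{18}$$
Adding the first two equations yields $\dot\eta=-(A+A^\top)\eta$.

Since $A_0$ is $2\times2$, the Cayley–Hamilton theorem shows that $A(t)$ is a linear combination of $I$ and $A_0$. The matrices $A(t)+A(t)^\top$ thus commute with each other, and
$$\eta(t)=\exp\Big(-\int_0^t(A+A^\top)\,d\tau\Big)\eta(0)$$
is Liouvillian. Now (18) gives $BY$ and $Y$ by quadratures. Finally, $B=(BY)Y^{-1}$ and $D=\dot YY^{-1}$. ∎

The obstructions in the other cases already appear for $q=2$. Identify a complex number $x+iy$ with the matrix $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$, so that $S$ is a unit complex number $z$. Write $M=f+M'$, where $f$ is complex and $M'$ is symmetric and traceless. Since $SM'S=M'$, equation (14) becomes $\dot z=k(\bar f-fz^2)$.

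Let $\lambda\in\mathbb C$ have positive real and imaginary parts, and put
$$g(s)=\frac{s-\bar\lambda}{s+\lambda},\qquad g^*(s)=\frac{s-\lambda}{s+\bar\lambda}.$$
We use two families of initial data, both of which satisfy (13).

For $p=2$, take $Z=Z_1=\lambda$ and $W=W_1=\sqrt{\operatorname{Re}\lambda}\,I_2$. Then $M=f=g$.

For $p=3$, let $\mu>0$ and $W_2=(\sqrt\mu,0)^\top$, and take
$$Z=\begin{bmatrix}Z_1&2W_1^\top W_2\\0&\mu\end{bmatrix},\qquad W=[W_1\ W_2].$$
Inverting the block triangular matrix $sI+Z$ gives $M=g\operatorname{diag}\big(\tfrac{s-\mu}{s+\mu},1\big)$, so $f=gs/(s+\mu)$.

With the convention $\mu=0$ for $p=2$, both families lead to
$$\frac{dz}{ds}=\frac k{2(s+\mu)}\,\big(g^*-gz^2\big).\tag{19}$$

**Proposition 12.** *Equation (19) has no Liouvillian solution in either of the following cases:*

*(a) $k=1$, $\mu=1$, and $\lambda=1+2i$;*

*(b) $k\ne1$, $\mu=0$, and $\lambda=e^{i\varphi}$, where $\varphi>0$ is sufficiently small depending on $k$.*

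*If $k=1$, $\mu=0$, and $\lambda=1+2i$, then (19) has the solution*
$$z=\frac{s+\lambda}{s+\bar\lambda}\cdot\frac{h+i}{h-i},\qquad h=\frac{s+5}{2s}-\frac{s^2+2s+5}{4s}\arctan\frac2{s+1},\tag{20}$$
*which tends to $-1$ as $s\to\infty$ and is not algebraic.*

*Proof.* Suppose that $z$ is a Liouvillian solution in case (a) or (b). Put $y=\exp\int\frac{kgz}{2(s+\mu)}\,ds$. Then $\xi=(zy,y)^\top$ is a nonzero Liouvillian solution of
$$\frac{d\xi}{ds}=\frac k{2(s+\mu)}\begin{bmatrix}0&g^*\\g&0\end{bmatrix}\xi.\tag{21}$$

We use the following facts about a traceless $2\times2$ system over $\mathbb C(s)$; see [16, Section 1] and [17, Chapters 1 and 5]. Its differential Galois group is an algebraic subgroup of $\mathsf{SL}(2,\mathbb C)$ that contains the monodromy group. If there is a nonzero Liouvillian solution, then this subgroup is proper. A proper algebraic subgroup has a common eigenvector, is finite, or is conjugate to a group of diagonal and antidiagonal matrices. In the last two cases, all its elements are diagonalizable.

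The singular points of (21) are $-\lambda$, $-\bar\lambda$, $-\mu$, and $\infty$. All are simple poles, so the solutions have at most power growth there. The residue $N$ at $-\lambda$ is nonzero and nilpotent. Hence there is a local fundamental matrix
$$F(s)\big(I+N\log(s+\lambda)\big)$$
with $F$ holomorphic and invertible [13, Ch. 4]. The local monodromy $I+2\pi iN$ is not diagonalizable, and its eigenvectors are the solutions that are holomorphic at $-\lambda$. The same holds at $-\bar\lambda$.

It follows that some solution $\xi\ne0$ is a common eigenvector of the monodromy group, and that it is holomorphic at $-\lambda$ and $-\bar\lambda$. By the growth bounds, it has the form
$$\xi=(s+\mu)^\alpha\begin{bmatrix}X(s)\\Y(s)\end{bmatrix},$$
where $X$ and $Y$ are polynomials that do not both vanish at $-\mu$. Let $d$ be the larger of their degrees. Comparing leading terms in (21) at $-\mu$ and at $\infty$ gives, with independent signs,
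$$\alpha=\pm\frac k2\,\frac{|\lambda+\mu|}{|\lambda-\mu|},\qquad\alpha+d=\pm\frac k2.$$
The poles of $g$ and $g^*$ force $X(-\lambda)=Y(-\bar\lambda)=0$, so $d\ge1$.

In case (a) we obtain $d=(\pm1\pm\sqrt2)/2$, which is not an integer. In case (b) we obtain $\alpha=-k/2$ and $d=k$, so $k$ is an integer and $k\ge2$. Equation (21) then reads
$$2sX'-kX=kg^*Y,\qquad2sY'-kY=kgX.\tag{22}$$
Lemma 15 in Appendix A excludes such a solution. This proves the first assertion.

Now let $k=1$, $\mu=0$, and $\lambda=1+2i$. Put $b=(s-\lambda)/(s+\lambda)$ and $\chi=s^2+2s+5$. For real $s$, the substitution $z=w(s+\lambda)/(s+\bar\lambda)$ turns (19) into
$$2sw'=(1-w)(b+\bar bw),\qquad\bar b=(s^2-5+4is)/\chi.$$
Setting $w=(h+i)/(h-i)$ gives $s\chi h'=(s^2-5)h-4s$, or equivalently $(sh/\chi)'=-4s/\chi^2$. The function $h$ in (20) equals
$$\frac{4\chi(s)}s\int_s^\infty\frac{\tau\,d\tau}{\chi(\tau)^2}.$$
It solves this equation and tends to zero, so $z\to-1$. The arctangent term is not algebraic, and hence neither is $z$. ∎

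**Theorem 13.** *Consider system (1) on $\mathsf{SO}(n)$ with $p=\operatorname{rank}P$ and $k>0$.*

*(i) If $p\in\{0,1,n-1,n\}$, then $\mathcal R=\mathsf{SO}(n)\setminus\mathcal N$ and all trajectories are elementary functions of time.*

*(ii) If $2\le p\le n-2$, then $\mathcal R$ is not semialgebraic, and neither of the sets $\mathcal R$ and $\mathsf{SO}(n)\setminus\mathcal N$ contains the other.*

*(iii) If $2\le p\le n-2$, then all trajectories are Liouvillian if and only if $p=2$ and $k=1$.*

*Proof.* (i) If $A_0v=-v$, then $C_0v=0$ by orthogonality. Thus $\det(I+A_0)=0$ implies $R_0\in\mathcal N$. The case $p=1$ now follows from (16) and (17).

The other three cases are known [4, 5, 6] and are recovered as follows. The system is $\dot R=G-RGR$ with a constant matrix $G\in\{kI,P,I\}$, so its lift has constant coefficients. The region of attraction is given by (10) if $p\in\{0,n\}$. If $p=n-1$, it is given by (14) and (15) with $S=\Gamma=1$.

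For (ii) and (iii), let $2\le p'\le p$. Consider the rotations that fix $p-p'$ chosen coordinate vectors in the range of $P$ and $q-2$ chosen coordinate vectors in the range of $Q$. They form an invariant algebraic subgroup, on which (1) is the same system with ranks $(p',2)$. It therefore suffices to prove the negative assertions for $q=2$ and $p\in\{2,3\}$.

(ii) Take $p=q=2$. Choose $\lambda$ as in Proposition 12(b) if $k\ne1$, and let $\lambda=1+2i$ if $k=1$. Regard $\Gamma(t)$ as a unit complex number $\gamma(t)$. Since $\det(S+\Gamma)=|z+\gamma|^2$, Proposition 5 shows that $-\gamma$ is the only solution of (19) on the unit circle that does not tend to $1$. Thus, for $t\ge0$ and $|z|=1$,
$$O(t)\operatorname{diag}(I,z)\notin\mathcal R\iff z=-\gamma(t).\tag{23}$$
By Proposition 12, $\gamma$ is not an algebraic function of $s$.

The entries of $O(t)$ are rational in $e^t$. If $\mathcal R$ were semialgebraic, then by (23) the real and imaginary parts of $\gamma$ would be semialgebraic functions of $e^t$. Being analytic, they would be algebraic, which is a contradiction.

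In particular, $\gamma(t)\ne1$ for some $t$. By (14), the matrix in (23) belongs to $\mathcal N$ exactly when $z=-1$. At this $t$, the choice $z=-1$ gives a point of $\mathcal R\cap\mathcal N$, and $z=-\gamma(t)$ gives a point outside $\mathcal R\cup\mathcal N$.

(iii) Sufficiency is Proposition 11. For necessity, note that $S=D-C(I+A)^{-1}B$ is Liouvillian whenever $R$ is. If $k\ne1$, apply Proposition 12(b) with ranks $(2,2)$. If $k=1$ and $p\ge3$, apply Proposition 12(a) with ranks $(3,2)$. ∎

## 8. Example

The failure of the eigenvalue test can be seen on $\mathsf{SO}(4)$ without simulation. Let $P=\operatorname{diag}(1,1,0,0)$ and $k=1$. Writing each $2\times2$ block as a complex number, consider the circle of initial attitudes
$$R_0(\vartheta)=\frac12\begin{bmatrix}-(1+i)&-(1-i)e^{i\vartheta}\\1-i&(1+i)e^{i\vartheta}\end{bmatrix},\qquad0\le\vartheta<2\pi.$$
Here $Z=1+2i$, $W=1$, and $S_0=e^{i\vartheta}$. All these maneuvers share the same reduced attitude.

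By (14), $R_0(\vartheta)$ has the eigenvalue $-1$ only for $\vartheta=\pi$. On the other hand, (20) gives $h(1)=3-\pi/2$. By (23), the only maneuver that fails starts at
$$\vartheta=\frac\pi2+2\arctan\frac2{6-\pi}\approx2.792,$$
and it converges to $\operatorname{diag}(1,1,-1,-1)$. The maneuver from $R_0(\pi)\in\mathcal N$ converges to the identity. The motion of the reduced attitude has displaced the exceptional angle by about $20^\circ$.

## 9. Conclusions

The almost global stability of the decoupling feedback of [3] can be replaced by a description of where every trajectory goes. At each priority level, the higher levels determine a frame $\Gamma_j$, and that level reaches its target exactly when $R_0E_j+\Gamma_j$ has full rank. The associated determinants give the integrated error of the maneuver and an exponential estimate throughout the region of attraction.

For the original law with a single prioritized axis, the trajectories and the determinant are elementary in every dimension. When both groups of axes have at least two members, the region of attraction is no longer semialgebraic, and a general solution by quadratures exists only for $p=2$ and $k=1$.

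## References

[1] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39 (2000), 63–70.

[2] N. A. Chaturvedi, A. K. Sanyal, and N. H. McClamroch. Rigid-body attitude control. *IEEE Control Systems Magazine* 31(3) (2011), 30–51.

[3] J. Markdahl, J. Hoppe, L. Wang, and X. Hu. A geodesic feedback law to decouple the full and reduced attitude. *Systems & Control Letters* 102 (2017), 32–41. arXiv:1702.05646.

[4] I. A. Dynnikov and A. P. Veselov. Integrable gradient flows and Morse theory. arXiv:dg-ga/9506004, 1995.

[5] J. Markdahl, J. Thunberg, J. Hoppe, and X. Hu. Analytical solutions to feedback systems on the special orthogonal group SO(n). *IEEE Conference on Decision and Control*, 2013.

[6] J. Markdahl and X. Hu. Exact solutions to a class of feedback systems on SO(n). *Automatica* 63 (2016), 138–147.

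[7] G. S. Schmidt, C. Ebenbauer, and F. Allgöwer. On the differential equation $\dot\Theta=(\Theta^T-\Theta)\Theta$ with $\Theta\in SO(n)$. arXiv:1308.6669, 2013.

[8] S. Berkane and A. Tayebi. On the design of attitude observers on the special orthogonal group SO(3). arXiv:1606.06208, 2016.

[9] F. Geyer, F. Tuttas, W. Fichter, and T. Cunis. Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control. arXiv:2604.13727, 2026.

[10] V. I. Zubov. *Methods of A. M. Lyapunov and Their Application*. Noordhoff, 1964.

[11] A. Akhtar and M. Barreau. Learning neural maximal Lyapunov functions on SO(n). arXiv:2606.19669, 2026.

[12] M. A. Shayman. Phase portrait of the matrix Riccati equation. *SIAM Journal on Control and Optimization* 24 (1986), 1–65.

[13] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[14] H. Miller. Stable splittings of Stiefel manifolds. *Topology* 24 (1985), 411–419.

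[15] Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Mathematical Journal* 114 (2002), 239–266.

[16] J. J. Kovacic. An algorithm for solving second order linear homogeneous differential equations. *Journal of Symbolic Computation* 2 (1986), 3–43.

[17] M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

## A. Lemmas

The first lemma describes the strata of Miller's filtration [14]. A proof is included for completeness.

**Lemma 14.** *Let $E\in\mathsf{St}(p,p+q)$, where $q\ge0$, and let $0\le a\le p$. The set*
$$\mathcal Z_a=\{H\in\mathsf{St}(p,p+q)\mid\dim\ker(H+E)=a\}$$
*is a nonempty embedded analytic submanifold of codimension $\binom a2+aq$.*

*Proof.* Consider the pairs $(\mathcal K,H)$ in which $\mathcal K\subset\mathbb R^p$ is an $a$-dimensional subspace and $H=-E$ on $\mathcal K$. They form an analytic subbundle of the trivial $\mathsf{St}(p,p+q)$-bundle over the Grassmannian. Its fiber consists of the isometric embeddings $\mathcal K^\perp\to(E\mathcal K)^\perp$. The total space therefore has dimension
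$$a(p-a)+\binom{p-a}2+(p-a)q=\dim\mathsf{St}(p,p+q)-\binom a2-aq.$$
The pairs with $\ker(H+E)=\mathcal K$ form an open subset. It is nonempty, since one may take $H=E$ on $\mathcal K^\perp$. The projection $(\mathcal K,H)\mapsto H$ maps it bijectively onto $\mathcal Z_a$.

The inverse extends to an analytic map from a neighborhood of $\mathcal Z_a$ into the trivial bundle: take for $\mathcal K$ the spectral subspace of the $a$ smallest eigenvalues of $(H+E)^\top(H+E)$. The projection is therefore an embedding. ∎

**Lemma 15.** *Let $k\ge2$ be an integer and let $\lambda=e^{i\varphi}$. For sufficiently small $\varphi>0$, system (22) has no polynomial solution of degree at most $k$ with $(X(0),Y(0))\ne(0,0)$.*

*Proof.* Such a solution has the form $X=(s+\lambda)\sum_jx_js^j$ and $Y=(s+\bar\lambda)\sum_jy_js^j$, where $x_j=y_j=0$ unless $0\le j\le k-1$. Comparing coefficients of $s^j$ in (22) gives
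$$(2j-k)(x_{j-1}+\lambda x_j)=k(y_{j-1}-\lambda y_j),$$
$$(2j-k)(y_{j-1}+\bar\lambda y_j)=k(x_{j-1}-\bar\lambda x_j).$$
For $j=0$ we get $x_0=y_0$, so we may normalize $x_0=y_0=\frac12$.

Put $u_j=x_j+y_j$ and $v_j=-i(x_j-y_j)$. Then $(u_0,v_0)=(1,0)$, and the equations become
$$\begin{bmatrix}j\,u_j\\(k-j)\,v_j\end{bmatrix}=\begin{bmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{bmatrix}\begin{bmatrix}(k-j)\,u_{j-1}\\j\,v_{j-1}\end{bmatrix},\qquad1\le j\le k.$$
For $j\le k-1$, these determine $u_j$ and $v_j$ as real, continuous functions of $\varphi$. At $\varphi=0$ the recursion gives $u_j=\binom{k-1}j$. Hence $u_0,\dots,u_{k-1}$ are positive for small $\varphi>0$.

The second row then shows by induction that $v_j>0$ for $1\le j\le k-1$. For $j=k$, the left-hand side vanishes, while the right-hand side has norm $kv_{k-1}>0$. This is a contradiction. ∎
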